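# On the cost of finding feasible points of MPEC from the sum of squares of the constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani and Martínez gave conditions under which stationary points of the sum of squares of the constraints of a mathematical program with equilibrium constraints (MPEC) are feasible. We determine how much this property is worth to an algorithm that sees only the sum of squares. We consider the basic case without lower-level constraints. The equilibrium map is continuously differentiable, strongly monotone and Lipschitz, with condition number $\kappa$, and no bound is imposed on its second derivatives. In sufficiently high dimension, reducing the residual by a factor $\varepsilon\le 1/4$ takes $\Theta(\kappa^3\log(1/\varepsilon))$ evaluations in the worst case. The lower bound holds for randomized algorithms that use derivatives of any order, and a randomized first-order method attains it in expectation. By contrast, $O(\kappa\log(\kappa/\varepsilon))$ evaluations of the map itself suffice. We also find the exact dependence on the cocoercivity constant. For gradient maps, which arise in bilevel programming, the exponent of $\kappa$ is at most two.

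**Keywords.** Mathematical programming with equilibrium constraints, reformulation, monotone maps, oracle complexity, lower bounds.

**AMS:** 90C33, 90C30, 90C60

## 1 Introduction

Let $F(x,y)\in\mathbb R^m$ be a continuously differentiable function of an upper-level variable $x$ and a lower-level variable $y\in\mathbb R^m$. In an MPEC one minimizes a function of $(x,y)$ subject to ordinary constraints and to the KKT system of a variational inequality defined by $F(x,\cdot)$.

Following [2, 6], Andreani and Martínez studied the sum of squares of these constraints. By [3, Theorem 1], a stationary point of this function is feasible under three conditions: the ordinary constraints hold there, the lower-level constraints are convex and consistent, and the Jacobian of the lower-level Lagrangian map is positive definite on the null space of the equality constraints. Thus a general-purpose minimization routine, applied to the sum of squares, does not stop at a wrong point. We ask how far this can be improved to a statement about efficiency.

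The question already arises in the simplest case covered by the theorem, in which there are no lower-level constraints and the ordinary constraints involve only $x$. Fix an admissible $x$ and drop it from the notation. The equilibrium constraint is $F(y)=0$, and the reformulation is

$$\text{Minimize }\ \Psi(y)=\|F(y)\|^2. \tag{1}$$

Let $\mathcal F_m(\mu,L,\Lambda)$ be the class of $C^1$ maps $F:\mathbb R^m\to\mathbb R^m$ whose Jacobian $J=F'(y)$ satisfies, for all $y$ and $e$,

$$\langle Je,e\rangle\ge\mu\|e\|^2,\qquad \|Je\|\le L\|e\|,\qquad \|Je\|^2\le\Lambda\langle Je,e\rangle. \tag{2}$$

We write $\kappa=L/\mu$ and assume, without loss of generality, that $0<\mu\le L\le\Lambda\le L^2/\mu$. The third condition in (2) is cocoercivity. For $\Lambda=L^2/\mu$ it follows from the other two. If $F$ is a gradient, as in bilevel programming, it holds with $\Lambda=L$. As in [3], nothing is assumed about second derivatives of $F$.

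A *local algorithm* chooses points $y_1,y_2,\dots$ adaptively, possibly at random. At each point it receives information that depends only on the restriction of $\Psi$ to an arbitrarily small neighborhood, for example all the derivatives of $\Psi$. Its output is counted as one of these points. Derivative-free, gradient, quasi-Newton, Newton and tensor methods applied to (1) are local algorithms. Methods that read the components of $F$, such as Gauss–Newton or SQP, are not.

We prove that, in high dimension, the number of evaluations that local algorithms need to obtain $\|F(y)\|\le\varepsilon\|F(0)\|$ is of exact order

$$\frac{L\Lambda}{\mu^2}\,\log\frac1\varepsilon. \tag{3}$$

For general strongly monotone Lipschitz maps this is $\kappa^3\log(1/\varepsilon)$. The extragradient method, which reads $F$, needs only $O(\kappa\log(\kappa/\varepsilon))$ evaluations [9].

To our knowledge, the best earlier lower bound for this class is linear in $\kappa$. It comes from affine maps [7] and disappears if Hessians of $\Psi$ are available. The function $\Psi$ satisfies Polyak's inequality $\|\nabla\Psi\|^2\ge4\mu^2\Psi$. Hence the gradient method needs $O(\kappa^2\log(1/\varepsilon))$ steps if, in addition, $\nabla\Psi$ is $O(L^2)$-Lipschitz [8]; see also [1]. Yue, Fang and Lin [14] showed that the gradient method is optimal among deterministic first-order methods for general smooth functions satisfying Polyak's inequality. Their functions are not required to come from a monotone map. Acceleration under an additional aiming condition is studied in [5]. Lower bounds for nonlinear systems in the Gauss–Newton setting are studied in [13].

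In Section 2 we show that a momentum method attains (3). In Section 3 we prove the matching lower bound, which is the main result. Section 4 contains conclusions.

## 2 Momentum and feasibility

The third inequality in (2) says that $\|I-2J/\Lambda\|\le1$. It therefore holds for $J^T$ whenever it holds for $J$. We use this fact in both sections.

We describe a cycle that halves the residual, starting from a point $y_0$ with $F(y_0)\ne0$. After rescaling $y$ and $F$, we may assume that $L=1$ and $\|F(y_0)\|=1$. This leaves $L\Lambda/\mu^2$ unchanged. Put $f=\|F\|=\sqrt\Psi$, with the convention $\nabla f=0$ at the zero of $F$. Let $\theta_1,\theta_2,\dots$ be independent exponential random variables with mean one, and set

$$\beta=\frac{\mu}{4\Lambda},\qquad \eta=\frac{\mu}{16\Lambda^2},\qquad v_0=0,$$

$$y_k=y_{k-1}+\theta_kv_{k-1},\qquad g_k=\nabla f(y_k),\qquad v_k=\frac{v_{k-1}-\eta g_k}{1+\beta}. \tag{4}$$

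The cycle ends at the first index $T$ with $f(y_T)\le1/2$.

Momentum with exponentially distributed step lengths, and the identity (5) below, are taken from Zhang and Cutkosky [15]. Combining an energy estimate with a position–velocity cross term is a standard device; see [10].

**Theorem 1.** *Assume that $F\in\mathcal F_m(\mu,L,\Lambda)$ and $0<\varepsilon<1$. Then successive cycles (4), started at the origin, find a point with $\|F(y)\|\le\varepsilon\|F(0)\|$. The expected number of evaluations of $\Psi$ and $\nabla\Psi$ is at most*

$$55\,\frac{L\Lambda}{\mu^2}\,\lceil\log_2(1/\varepsilon)\rceil .$$

*Proof.* It suffices to show that $\mathbb E\,T\le55\Lambda/\mu^2$ for one normalized cycle.

Let $V=F/\max\{\|F\|,1/2\}$. This is the projection of $2F$ onto the unit ball, so it is 2-Lipschitz. Put $V_k=V(y_k)$ and $a_k=\langle g_k,V_k\rangle$. Since $\nabla f=J^TF/\|F\|$, we always have $a_k\ge0$ and $\|g_k\|\le1$. For $k<T$, (2) gives $a_k\ge\mu$ and $\|g_k\|^2\le\Lambda a_k$.

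Let $\tau$ be the minimum of $T$ and a fixed positive integer, and define

$$Z=\mathbb E\sum_{k=1}^\tau a_k,\qquad Y=\mathbb E\sum_{k=1}^\tau\|v_k\|^2 .$$

Then $\mathbb E\,\tau\le1+Z/\mu$ and $\mathbb E\sum_{k\le\tau}\|g_k\|^2\le1+\Lambda Z$.

Integration by parts in $\theta_k$ gives

$$\mathbb E\big[f(y_k)-f(y_{k-1})-\langle g_k,v_{k-1}\rangle\ \big|\ \theta_1,\dots,\theta_{k-1}\big]=0. \tag{5}$$

By (4),

$$(1+2\beta)\|v_k\|^2\le\|v_{k-1}\|^2-2\eta\langle g_k,v_{k-1}\rangle+\eta^2\|g_k\|^2 .$$

The event $\{k\le\tau\}$ is determined by $\theta_1,\dots,\theta_{k-1}$. Summing over $k\le\tau$ and using (5), we obtain

$$\mathbb E\|v_\tau\|^2+2\beta Y\le3\eta+\eta^2\Lambda Z. \tag{6}$$

Next, take the inner product of $\eta g_k=v_{k-1}-(1+\beta)v_k$ with $V_k$. This gives

$$\eta a_k\le\langle V_{k-1},v_{k-1}\rangle-\langle V_k,v_k\rangle+2\theta_k\|v_{k-1}\|^2+\beta\|v_k\| .$$

We sum again, and use $\beta\|v_k\|\le\|v_k\|^2+\beta^2/4$ and $\|v_\tau\|\le\frac3{2\beta}\|v_\tau\|^2+\frac\beta6$. The result is

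$$\eta Z\le\frac3{2\beta}\big(\mathbb E\|v_\tau\|^2+2\beta Y\big)+\frac\beta6+\frac{\beta^2}4\,\mathbb E\,\tau. \tag{7}$$

Our parameters satisfy $\eta\Lambda=\beta/4$ and $\beta^2=\eta\mu$. So (6) and (7) yield

$$\frac38\,\eta Z\le\frac{9\eta}{2\beta}+\frac\beta2\le\frac{5\eta}\beta .$$

Hence $Z\le54\Lambda/\mu$ and $\mathbb E\,\tau\le55\Lambda/\mu^2$. Monotone convergence gives the same bound for $\mathbb E\,T$. □

## 3 The lower bound

**Theorem 2.** *There are absolute constants $c,\kappa_0>0$ with the following property. Assume that:*

*(i) $L/\mu\ge\kappa_0$ and $L\le\Lambda\le L^2/\mu$;*

*(ii) $0<\varepsilon\le1/4$;*

*(iii) $m$ is sufficiently large in terms of $L/\mu$, $\Lambda/L$ and $\varepsilon$.*

*Then there is a probability distribution on $C^\infty$ maps $F\in\mathcal F_m(\mu,L,\Lambda)$ such that, for every local algorithm, with probability at least $0.99$,*

$$\|F(y_j)\|>\varepsilon\|F(0)\|\qquad\text{for all }\ j\le c\,\frac{L\Lambda}{\mu^2}\log\frac1\varepsilon .$$

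In the case (1), the theorem of [3] rests on the fact that $\|F\|$ decreases in the direction $-F$. Our proof uses a converse. We construct a monotone field $A$ and a function $\rho$ that decreases along $-A$ but discloses its variables slowly (Lemmas 1 and 2). We then show that $\rho$ is *exactly* the norm of a strongly monotone map on a thin layer around a hyperplane (Lemma 3). After a random rotation in high dimension, an algorithm is unlikely to leave this layer.

Fix integers $K\ge4$, $K\le N\le K^2$ and $S\ge1$, and put

$$n=KN,\qquad\mu_0=1/K,\qquad\Lambda_0=N/K,\qquad\gamma=\sqrt N/K .$$

Thus $\gamma^2=\mu_0\Lambda_0$ and $\sqrt{\mu_0}\le\gamma\le1$. The letters $c,C$ denote positive absolute constants, which may change from line to line. Constants in $O(\cdot)$ may depend on $K,N,S$ and on parameters already fixed, but not on the point or on $m$. We write $\langle v\rangle=(1+\|v\|^2)^{1/2}$.

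We call a pair $(A,\rho)$, formed by a Lipschitz vector field and a Lipschitz function, *admissible above the level $\sigma$* if $\rho\ge2\|A\|$ everywhere and, at almost every point,

$$\langle A'e,e\rangle\ge c\big(\mu_0\|e\|^2+\|A'e\|^2+\langle\nabla\rho,e\rangle^2\big)\quad\text{for all }e, \tag{8}$$

$$\langle\nabla\rho,A\rangle\ge c\,\rho\,\big(\mu_0+\|\nabla\rho\|^2/\Lambda_0\big)\quad\text{if }\rho>\sigma. \tag{9}$$

Inequality (8) implies that $\|A'\|\le C$ and $\|\nabla\rho\|\le C$. If $\rho$ is a maximum of two functions, it suffices to check (8) and (9) for each of them on the set where it attains the maximum.

**Lemma 1.** *There is a pair $(B,r)$ on $\mathbb R^n$, admissible above the level $0$, such that:*

*(i) $\langle\nabla r(t),t\rangle\ge0$ almost everywhere;*

*(ii) for $1\le l\le n/2$, on the set where $|t_i-1|\le1/(2N)$ for all $i\ge l$, the function $r$ depends only on $t_1,\dots,t_l$ and satisfies $r\ge12\sqrt N$;*

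*(iii) for $l=1$, also $r\le36\sqrt N$ on that set.*

*Proof.* Let $[s]_a^b$ denote the projection of $s$ onto $[a,b]$. Define

$$\lambda_0=0,\qquad M_i=(t_i-\lambda_{i-1})_+,\qquad\lambda_i=\lambda_{i-1}+M_i/N,$$

$$W_i=t_i-[t_i]_{-2}^{2},\qquad B(t)=\mu_0t+M(t)+W(t).$$

The sequence $\lambda_i$ is a delayed running maximum of $t$, akin to the regulator in Skorokhod's reflection problem. Each of the three terms of $B_i$ is zero or has the sign of $t_i$. Next, define

$$\Gamma(s)=7\,[s-\tfrac14]_0^{1/4}+(s-2)_+,\qquad \pi_j=t_j-\frac14-\frac1N\sum_{i<j}\Gamma(t_i),\qquad\pi=\max\{0,\pi_1,\dots,\pi_n\},$$

$$P=\gamma\Big(\pi+\frac1N\sum_{i=1}^n\big(\Gamma(t_i)+[t_i]_0^{1/2}\big)\Big),\qquad r=\max\Big\{12\big(P^2+\|W\|^2\big)^{1/2},\ 2\|B\|\Big\}.$$

The term $\pi$ is a variant of the maximum functions used in [7].

The number $\lambda_j$ equals either $\lambda_{j-1}$ or $(1-1/N)\lambda_{j-1}+t_j/N$, and $\Gamma(s)\ge(s-1/4)_+$. By induction, $\lambda_j\le\frac14+\frac1N\sum_{i\le j}\Gamma(t_i)$. Therefore

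$$M_j\ge\pi_j\qquad\text{for all }j. \tag{10}$$

The maps $M,W,P$ are piecewise affine. We work at points where no ties occur in their definitions; these form a set of full measure. At such a point, $\nabla P$ is the sum of a vector $p$ and, if $\pi=\pi_j>0$, of $\gamma$ times the $j$-th unit vector. The vector $p$ satisfies

$$0\le p_i\le8\gamma/N,\qquad p_i=0\ \text{ if }t_i<0,\qquad p_i\ge\gamma/N\ \text{ if }0<t_i<1/2. \tag{11}$$

In particular, $\|p\|\le8\sqrt{\mu_0}$ and $\|\nabla P\|\le9\gamma$, and every term of $\langle\nabla P,B\rangle$ is nonnegative.

*Verification of (8).* Let $\dot M=M'e$. Each $\dot M_i$ is either zero or equal to $e_i-\frac1N\sum_{k<i}\dot M_k$. Hence

$$\langle\dot M,e\rangle=\|\dot M\|^2+\frac1{2N}\Big(\big(\textstyle\sum_i\dot M_i\big)^2-\|\dot M\|^2\Big)\ge\frac12\|\dot M\|^2 .$$

So $M$ is 2-Lipschitz, and

$$\langle B'e,e\rangle\ge\mu_0\|e\|^2+\tfrac12\|\dot M\|^2+\|W'e\|^2. \tag{12}$$

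If $\pi=\pi_j>0$, then $M_j>0$ by (10). In that case $|e_j|\le|\dot M_j|+\sqrt n\,\|\dot M\|/N\le2\|\dot M\|$. Consequently,

$$|\langle\nabla P,e\rangle|\le8\sqrt{\mu_0}\,\|e\|+2\|\dot M\| .$$

Together with (12), this proves (8) for both functions in the definition of $r$.

*Two size estimates.* At the point $t-W\in[-2,2]^n$ we have $0\le M_i\le2$ and $\sum_iM_i=N\lambda_n\le2N$. So $\|M(t)\|\le2\sqrt N+2\|W\|$. Moreover, $\pi\le7/4+\|W\|$ and $\Gamma(t_i)+[t_i]_0^{1/2}\le9/4+|W_i|$. It follows that

$$\|B\|\le4\sqrt N+4\|W\|,\qquad P\le3\sqrt N+2\|W\|. \tag{13}$$

*Verification of (9).* If $r=2\|B\|$, then $r\nabla r=4B'^TB$. By (8) and its transposed form,

$$\langle r\nabla r,B\rangle=4\langle B'B,B\rangle\ge c\big(\mu_0\|B\|^2+\|B'^TB\|^2\big),$$

which gives (9) because $\Lambda_0\ge1$.

For the other function, we claim that

$$\mu_0P^2\le C\big(P\langle\nabla P,B\rangle+\|W\|^2\big). \tag{14}$$

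On the set where all $t_i<1/2$, the function $P$ is convex and $P(0)=0$. There $\langle\nabla P,B\rangle\ge\mu_0\langle\nabla P,t\rangle\ge\mu_0P$, which gives (14). Outside this set, let $k$ be the first index with $t_k>1/2$. There are two cases.

Case 1: $\pi_k\ge1/8$. By (10), $\langle\nabla P,B\rangle\ge\gamma\pi\ge\gamma/8$.

Case 2: $\pi_k<1/8$. Then $\sum_{i<k}\Gamma(t_i)>N/8$, and each term is at most $7/4$. So more than $N/14$ indices $i<k$ have $t_i>1/4$. At each of them, $(1/4-\lambda_i)_+\le(1-1/N)(1/4-\lambda_{i-1})_+$. Thus $\lambda_{k-1}\ge(1-\exp(-1/14))/4>1/60$. Every $i<k$ with $M_i>0$ has $0<t_i<1/2$, so (11) gives

$$\langle\nabla P,B\rangle\ge\frac\gamma N\sum_{i<k}M_i=\gamma\lambda_{k-1}\ge\gamma/60 .$$

In both cases $\langle\nabla P,B\rangle\ge\mu_0\sqrt N/60$. By (13),

$$\mu_0P^2\le180\,P\langle\nabla P,B\rangle+2\mu_0P\|W\|,$$

and (14) follows.

Now let $r=12(P^2+\|W\|^2)^{1/2}$, so that $r\nabla r=144(P\nabla P+W)$. By (14) and $\langle W,B\rangle\ge\|W\|^2$,

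$$\langle r\nabla r,B\rangle\ge c\big(\mu_0P^2+\|W\|^2\big)\ge c\big(\mu_0r^2+\|r\nabla r\|^2/\Lambda_0\big).$$

The last step uses $\|\nabla P\|^2\le81\mu_0\Lambda_0$. This proves (9).

*Properties (i)–(iii).* The map $M$ is positively homogeneous. By the sign properties above, $P(st)$, $|W_i(st)|$ and $|B_i(st)|$ are nondecreasing in $s>0$. This gives (i).

On the set in (ii), for $i\ge l$, we have $\Gamma(t_i)=7/4$, $[t_i]_0^{1/2}=1/2$ and $W_i=0$. For $j>l$ we have $\pi_j-\pi_l\le1/N-7/(4N)<0$. Hence $P$ and $W$ depend only on $t_1,\dots,t_l$, and $P\ge\frac98\sqrt N$. By (13), $2\|B\|<12(P^2+\|W\|^2)^{1/2}$. This proves (ii). If $l=1$, then $W=0$, and (13) gives (iii). □

We now chain $S$ scaled copies of this pair. Write

$$v=(z,v')\in\mathbb R^{Sn}\times\mathbb R^3,\qquad z=(z^0,\dots,z^{S-1}),\qquad\sigma=8^{1-S}\sqrt N .$$

For $1\le j\le S\lfloor n/2\rfloor$, write $j=k\lfloor n/2\rfloor+l$ with $1\le l\le\lfloor n/2\rfloor$. Let $I_j$ consist of all coordinates of $z^0,\dots,z^{k-1}$ and the first $l$ coordinates of $z^k$. Put $I_0=\emptyset$.

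**Lemma 2.** *There are a $C^\infty$ pair $(A,\rho)$ on $\mathbb R^{Sn+3}$, admissible above the level $5\sigma$, and a number $\zeta>0$ such that:*

*(i) orthogonal transformations of $v'$ commute with $A$ and preserve $\rho$;*

*(ii) $\langle v\rangle/\rho(v)$, $\langle v\rangle\|A''(v)\|$ and $\langle v\rangle\|\rho''(v)\|$ are bounded;*

*(iii) $\rho(0)\le74\sqrt N$;*

*(iv) for each $j\le S\lfloor n/2\rfloor$ there is a function $\Phi_j$ such that*

$$\rho(v)=\Phi_j(z_{I_j},\|v\|)\ge23\sigma\qquad\text{whenever }|z_i|<\zeta\langle v\rangle\text{ for all }i\notin I_{j-1}.$$

*Proof.* The construction has three steps.

*Chaining.* Let $t^k=(1,\dots,1)+8^kz^k$ and $r_k=8^{-k}r(t^k)$. Put $\hat r_0=r_0$ and, for $k\ge1$,

$$\hat r_k=\max\Big\{r_k,\ \tfrac12\min\{r_{k-1},\,12\cdot8^{1-k}\sqrt N\}\Big\}.$$

For a small positive $\delta\le8^{1-S}/(2N)$, define

$$A_1(v)=\big(B(t^0),\ 8^{-1}B(t^1),\dots,\ 8^{1-S}B(t^{S-1}),\ \mu_0v'\big),$$

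$$\rho_1(v)^2=\sigma^2+\sum_k\hat r_k^2+4\mu_0^2\Big(\|v'\|^2+\sum_{i=1}^{Sn}\min\{z_i^2,\delta^2\}\Big). \tag{15}$$

Clearly $\rho_1\ge2\|A_1\|$. Inequality (8) follows from Lemma 1 and the Cauchy–Schwarz inequality.

Almost everywhere, $\rho_1\nabla\rho_1=X+O(\delta)$, where $X$ has blocks $\omega_kr_k\nabla r(t^k)$ and last block $4\mu_0^2v'$. Here $0\le\omega_k\le5/4$, and $\omega_k\ge1$ if $k=0$ or $r_k>r_{k-1}/2$. Therefore

$$\sum_k\hat r_k^2\le\frac54\sum_kr_k^2\le\frac53\sum_k\omega_kr_k^2 .$$

Applying (9) to each block, we get

$$\langle X,A_1\rangle\ge c\big(\mu_0(\rho_1^2-\sigma^2-O(\delta^2))+\|X\|^2/\Lambda_0\big).$$

So, for small $\delta$, the pair $(A_1,\rho_1)$ is admissible above the level $2\sigma$.

*Distant points.* Let $C_0\ge1$ be an absolute Lipschitz constant of $\rho_1$. For large $R$, put

$$h=(\|v\|-R)_+,\qquad A_2=A_1+h\,v/\|v\|,\qquad\rho_2=\max\{2\rho_1,\,4C_0h\}.$$

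Then $2\|A_2\|\le\rho_1+2h\le\rho_2$. The added Jacobian is symmetric and lies between $\nabla h\nabla h^T$ and $I$, so (8) persists.

We check (9) for $\|v\|>R$. By strong monotonicity, $\langle A_1(v),v\rangle\ge0$ there if $R$ is large. Hence $\langle\nabla h,A_2\rangle\ge h$, which gives (9) for $4C_0h$.

For $2\rho_1$, Lemma 1(i) and (15) give $\langle\nabla\rho_1,v\rangle\ge-C\sqrt n$. So replacing $A_1$ by $A_2$ lowers $\langle\nabla\rho_1,A_1\rangle$ by at most $C\sqrt n$. For large $R$ this loss is absorbed by the term $c\mu_0\rho_1$, because $\rho_1\ge2\|A_1\|$ grows linearly.

Thus $(A_2,\rho_2)$ is admissible above the level $4\sigma$, and $\langle v\rangle/\rho_2(v)$ is bounded. Also, there is $R_1\ge1$ such that $\rho_2=4C_0h\ge24\sigma$ for $\|v\|\ge R_1$.

*Smoothing.* Let $\xi$ have a smooth rotation-invariant density supported in the unit ball of $\mathbb R^{Sn+3}$. For small $\delta'>0$, put

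$$\tilde v=v+\delta'\langle v\rangle\xi,\qquad A(v)=\tfrac12\,\mathbb E\,A_2(\tilde v),\qquad\rho(v)=\mathbb E\,\rho_2(\tilde v).$$

These maps are smooth and satisfy (i). Differentiating the kernel gives the second-derivative bounds in (ii). Uniformly in $v$ and $\xi$,

$$2A'(v)=\mathbb E\,A_2'(\tilde v)+O(\delta'),\qquad\nabla\rho(v)=\mathbb E\,\nabla\rho_2(\tilde v)+O(\delta'),$$

$$A_2(\tilde v)=2A(v)+O(\delta')\rho(v),\qquad\rho_2(\tilde v)=(1+O(\delta'))\rho(v).$$

Average (8) and (9) and apply Jensen's inequality. For small $\delta'$ the errors are absorbed by the terms containing $\mu_0$, so $(A,\rho)$ is admissible above the level $5\sigma$. The last estimate also gives the remaining bound in (ii).

It remains to prove (iii) and (iv). Let $j=k\lfloor n/2\rfloor+l$, and suppose that $|z_i|\le\delta$ for $i\notin I_{j-1}$. By Lemma 1, the functions $\hat r_0,\dots,\hat r_k$ depend only on $z_{I_j}$, and $\hat r_{k'}=48\cdot8^{-k'}\sqrt N$ for $k'>k$. The last parenthesis in (15) equals

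$$\|v\|^2-\sum_{i\in I_j}(z_i^2-\delta^2)_+ .$$

So, on this set, $\rho_2$ coincides with a function of $(z_{I_j},\|v\|)$, and $\rho_2\ge2r_{S-1}\ge24\sigma$. Taking $v=0$ gives $\rho_2(0)<73.5\sqrt N$, which proves (iii) for small $\delta'$.

The smoothing commutes with orthogonal maps, so it preserves functions of $(z_{I_j},\|v\|)$. Choose $\delta'$ and $\zeta$ so that $(\delta'+\zeta)\langle v\rangle\le\delta$ for $\|v\|\le2R_1$. Then (iv) holds in this ball. Outside it we have $\|\tilde v\|\ge R_1$ for small $\delta'$, so $\rho$ depends only on $\|v\|$ and is at least $24\sigma$. □

The next lemma turns $\rho$ into a residual. Write $v=(u,b)$, where $b\in\mathbb R$ is the last coordinate.

**Lemma 3.** *There are absolute constants $c_1,C_1>0$, a number $w>0$ and a $C^\infty$ map $G\in\mathcal F_{Sn+3}(c_1\mu_0,\,C_1,\,C_1\Lambda_0)$ such that*

$$\|G(u,b)\|=\rho(u,b)\qquad\text{whenever }|b|\le w\langle u\rangle\text{ and }\rho(u,b)\ge8\sigma. \tag{16}$$

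*The map $G$ commutes with orthogonal transformations of the last two coordinates of $u$.*

*Proof.* By symmetry, $A(u,0)=(a(u),0)$ for some map $a$, and $\partial_b\rho(u,0)=0$. Put $\rho_0(u)=\rho(u,0)$. The pair $(a,\rho_0)$ is admissible above the level $5\sigma$. Define

$$\varphi=(\rho_0^2-\|a\|^2)^{1/2},\qquad\alpha=\rho_0/\varphi,\qquad\nu=a/\varphi,\qquad D=-\alpha\nabla\rho_0-a'\nu .$$

Then $1\le\alpha\le2$, $\|\nu\|\le1$, $\|D\|\le C$ and

$$\nabla\varphi=\alpha\nabla\rho_0-a'^T\nu. \tag{17}$$

By Lemma 2(ii), $D'=O(1/\langle u\rangle)$. For small $w$ and $|s|\le2w\langle u\rangle$, the map

$$H(u,s)=\Big(a+sD,\ \big(\rho(u,s)^2-\|a+sD\|^2\big)^{1/2}\Big)$$

is smooth and has norm $\rho(u,s)$. Again by Lemma 2(ii), $H'(u,s)=H'(u,0)+O(w)$ uniformly in this region.

Let $\chi(u)\in[0,1]$ be smooth, equal to $0$ where $\rho_0\le6\sigma$ and to $1$ where $\rho_0\ge7\sigma$. Its gradient has compact support. Let $\psi:\mathbb R\to\mathbb R$ be smooth, with $\psi(t)=t$ for $|t|\le1$, $0\le\psi'\le1$, and $\psi'(t)=0$ for $|t|\ge2$. With an absolute constant $C_2$ to be chosen, set

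$$s(u,b)=\chi(u)\,w\langle u\rangle\,\psi\Big(\frac b{w\langle u\rangle}\Big),\qquad G(u,b)=H(u,s)+\big(0,\ C_2(b-s)\big).$$

For small $w$, the conditions in (16) imply that $\chi=1$ and $s=b$. This proves (16). The symmetry of $G$ follows from Lemma 2(i).

We have $\nabla_us=O(w)$ and $\vartheta:=\partial_bs\in[0,1]$. Moreover, $\vartheta>0$ only where $\rho_0>6\sigma$. Hence

$$G'=(1-\vartheta)J_0+\vartheta J_1+O(w), \tag{18}$$

where, for a direction $d=(e,\tau)$,

$$J_0d=\big(a'e,\ \langle\nabla\varphi,e\rangle+C_2\tau\big),\qquad J_1d=\big(a'e+\tau D,\ \langle\nabla\varphi,e\rangle-\tau\langle\nu,D\rangle\big).$$

Both matrices have norm at most $C$. We show that they satisfy

$$\langle Jd,d\rangle\ge c\big(\mu_0\|d\|^2+\|Jd\|^2/\Lambda_0\big), \tag{19}$$

the second one wherever $\vartheta>0$.

By (8) and (17), $\langle\nabla\varphi,e\rangle^2\le C\langle a'e,e\rangle$. For a large enough $C_2$, this gives $\langle J_0d,d\rangle\ge\frac12\langle a'e,e\rangle+\tau^2$. Together with (8), it proves (19) for $J_0$.

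For $J_1$, put $\bar e=e-\tau\nu$. Substituting $D$ and (17), we find

$$J_1d=\big(a'\bar e-\tau\alpha\nabla\rho_0,\ \ \alpha\langle\nabla\rho_0,\bar e\rangle-\langle\nu,a'\bar e\rangle+2\tau\alpha\langle\nabla\rho_0,\nu\rangle\big).$$

In the inner product with $d=(\bar e+\tau\nu,\tau)$ the mixed terms cancel, and we obtain

$$\langle J_1d,d\rangle=\langle a'\bar e,\bar e\rangle+\tau^2\alpha^2\,\frac{\langle\nabla\rho_0,a\rangle}{\rho_0}. \tag{20}$$

On the other hand,

$$\|d\|^2\le C(\|\bar e\|^2+\tau^2),\qquad\|J_1d\|^2\le C\big(\|a'\bar e\|^2+\langle\nabla\rho_0,\bar e\rangle^2+\tau^2\|\nabla\rho_0\|^2\big).$$

Apply (8) to the first term of (20) and (9) to the second. This proves (19) for $J_1$.

The matrices satisfying (19) form a convex set. After reducing $c$, the inequality also survives perturbations that are small compared with $\mu_0$. By (18), $G'$ satisfies (19) everywhere if $w$ is small. □

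We finish with the random rotation argument of [12]; see also [4].

*Proof of Theorem 2.* Choose

$$K=\lfloor c_1\kappa/C_1\rfloor,\qquad N=\min\{K^2,\lfloor K\Lambda/L\rfloor\},\qquad S=1+\Big\lfloor\log_8\frac1{4\varepsilon}\Big\rfloor .$$

For large $\kappa_0$ we have $4\le K\le N\le K^2$, and

$$j_*:=S\lfloor n/2\rfloor\ge c\,\frac{L\Lambda}{\mu^2}\log\frac1\varepsilon. \tag{21}$$

Take $G$, $w$ and $\zeta$ from the lemmas. We may assume that $\zeta\le\min\{w,1\}/2$, so that $|b|<\zeta\langle v\rangle$ implies $|b|\le w\langle u\rangle$.

We first raise the dimension without changing $w$ or $\zeta$. By the symmetry of $G$,

$$G(z,(t,0),b)=(G_1,(tG_2,0),G_3),$$

where $G_1,G_2,G_3$ are smooth and even in $t$. A smooth function that is even in $t$ is a smooth function of $t^2$ and the remaining variables [11]. Therefore

$$G_m(z,p,b)=(G_1,\,G_2\,p,\,G_3)\big|_{t=\|p\|},\qquad p\in\mathbb R^{m-Sn-1},$$

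defines a smooth map on $\mathbb R^m$. When $p$ is restricted to a two-dimensional subspace, $G_m$ is an isometric copy of $G$. The conditions (2) are equivalent to the two-point inequalities of strong monotonicity, Lipschitz continuity and cocoercivity. Any two values of $p$ lie in a common two-dimensional subspace, so $G_m$ satisfies (2) with the same constants as $G$.

Let $Q$ be a uniformly distributed orthogonal matrix with rows $q_1,\dots,q_m$, and put

$$F(y)=\frac L{C_1}\,Q^TG_m(Qy).$$

By the choice of $K$ and $N$, we have $F\in\mathcal F_m(\mu,L,\Lambda)$.

For $j\le j_*$, let $U_j$ be the open set of points $y$ such that $|q_i^Ty|<\zeta\langle y\rangle$ for $i=m$ and for all $i\le Sn$ outside $I_{j-1}$. By Lemma 2(iv) and (16),

$$\|F(y)\|=\frac L{C_1}\,\Phi_j\big((q_i^Ty)_{i\in I_j},\|y\|\big)\ge\frac{23L\sigma}{C_1}\qquad\text{for }y\in U_j. \tag{22}$$

Since $0\in U_1$, Lemma 2(iii) gives $\|F(0)\|\le74L\sqrt N/C_1$. Hence

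$$\|F(y)\|\ge\tfrac{23}{74}\,8^{1-S}\|F(0)\|>\varepsilon\|F(0)\|\qquad\text{for }y\in U_j. \tag{23}$$

Fix the random seed of the algorithm. Consider an auxiliary run in which the $j$-th answer is computed from the formula in (22), whether or not the $j$-th point lies in $U_j$. In this run, the $j$-th point $\bar y_j$ depends only on the rows $q_i$ with $i\in I_{j-1}$.

Given those rows, each other row is uniformly distributed on the unit sphere of a subspace of dimension at least $m-Sn$. So the conditional expectation of $(q_i^T\bar y_j)^2$ is at most $\|\bar y_j\|^2/(m-Sn)$. By Markov's inequality and a union bound,

$$\mathbb P\big(\bar y_j\notin U_j\text{ for some }j\le j_*\big)\le\frac{j_*(Sn+1)}{\zeta^2(m-Sn)} .$$

Since $\zeta$ does not depend on $m$, this is at most $0.01$ for large $m$.

Outside this event, the formula in (22) is exact in a neighborhood of each $\bar y_j$. By induction, the auxiliary run and the true run coincide for $j\le j_*$. The theorem now follows from (21) and (23). □

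**Remarks**

(i) With $\Lambda=L^2/\mu$, Theorems 1 and 2 give the order $\kappa^3\log(1/\varepsilon)$ for strongly monotone Lipschitz maps. With $\Lambda=L$ they give $\kappa^2\log(1/\varepsilon)$. Gradient maps belong to the second class, so the upper bound applies to them. Our hard maps need not be gradients, and we do not claim that the exponent two is sharp for gradient maps.

(ii) The lower bound persists in the presence of complementarity constraints. Add a scalar lower-level variable $y'\ge0$ with equilibrium map $y'-x$. The structural hypotheses of [3, Theorem 1] then hold at every point. For all the exponents allowed there, the merit function of [3] is $\|F(y)\|^2$ plus a known function of the other variables, so it gives no further information about $F$.

(iii) The absence of a bound on second derivatives is essential for the exponent three. If $\nabla\Psi$ is $O(L^2)$-Lipschitz, the gradient method already achieves the exponent two [8]. Our hard maps are infinitely differentiable, but their second derivatives are large.

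## 4 Conclusions

The feasibility theorem of Andreani and Martínez shows that, under its hypotheses, the sum of squares has no false stationary points. We found the best possible dimension-independent quantitative form of this statement, for strongly monotone Lipschitz maps without lower-level constraints and for algorithms that see only the sum of squares.

The absence of false stationary points does lead to a polynomial bound, even for maps that are merely $C^1$. However, passing from the constraints to their sum of squares raises the dependence on the condition number from essentially linear to cubic. Neither randomization nor higher derivatives remove this loss. This supports the use of feasibility phases that retain the individual residuals.

Two questions remain open here. One is whether a deterministic local algorithm can attain (3) on the class (2). The other is the exact exponent for gradient maps when second derivatives are not bounded.
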